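# CONSISTENCY AND RATES FOR THE LEAST SQUARES ESTIMATOR AT A SINGLE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

We consider least squares over a class $\mathscr G$, not necessarily convex, in the model $Y=g_0(X)+\sigma\varepsilon$ with i.i.d. design and empirical $L^2$ loss. Van de Geer and Wegkamp showed that an entropy condition is necessary for consistency at all $\sigma$. For classes with a square integrable envelope, we prove that it is also necessary for consistency at one $\sigma$ and all $g_0\in\mathscr G$, provided the errors can exceed half the oscillation of $\mathscr G$ in both directions. The factor one half is optimal. For $[0,1]$-valued classes, and normal or bounded errors that can exceed $1/2$ in both directions, we give a finite sample lower bound for the maximal risk. It implies that a rate $n^{-2\alpha}$, $0<\alpha\le1$, at one such noise level entails the rate $n^{-\alpha}$ at every other. For each $\alpha<1$, we construct a class whose rate jumps from $n^{-2\alpha}$ to $n^{-\alpha}$ at a critical $\sigma$.

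*Key words and phrases.* Consistency, entropy, least squares, lower bound, nonconvex class, rate of convergence.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=g_0(X)+\sigma\varepsilon .$$
Here $X$ has law $P$ on a Euclidean space, $\sigma>0$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. The function $g_0$ belongs to a given class $\mathscr G\subset L^2(P)$. The least squares estimator $\hat g$ is any measurable choice of a minimizer of $\sum_i(Y_i-g(X_i))^2$ over $\mathscr G$; we assume that one exists. All classes are permissible [Pollard (1984)], so that suprema are measurable and near maximizers can be selected measurably.

We write $\|\cdot\|$ for the $L^2(P)$ norm and $B(f,r)=\{g\in\mathscr G:\|g-f\|\le r\}$. Loss is measured by the empirical distance $d_n$, where $d_n^2(f,g)=n^{-1}\sum_i(f-g)^2(X_i)$. Let $H_2(\delta,P_n,\mathscr G)$ be the logarithm of the $\delta$-covering number of $\mathscr G$ for $d_n$.

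If the envelope $G=\sup_{g\in\mathscr G}|g|$ is in $L^2(P)$, then by Theorem 2.1 of van de Geer and Wegkamp (1996), $d_n(\hat g,g_0)\to0$ a.s. *for all real $\sigma$* if and only if
$$n^{-1}H_2(\delta,P_n,\mathscr G)\to0\quad\text{in probability, for all }\delta>0.\tag{1.1}$$
Their proof of necessity lets $\sigma\to\infty$, and their Example 2.1 shows that one value of $\sigma$ need not be enough. There, $\mathscr G$ consists of all indicators and the errors are Rademacher variables. Condition (1.1) fails, yet $\hat g$ is consistent for $\sigma<1/2$.

In a given experiment, however, $\sigma$ is fixed and it is $g_0$ that is unknown. We therefore ask what follows if $\hat g$ performs well for all $g_0$ at a single $\sigma$. The answer involves the following quantities.

DEFINITION 1.1. The *reach* of the errors is
$$\beta=\min\{\operatorname{ess\,sup}\varepsilon,\ \operatorname{ess\,sup}(-\varepsilon)\}\in(0,\infty].$$
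Thus $\beta=1$ for Rademacher errors and $\beta=\infty$ for normal errors.

DEFINITION 1.2. The *maximal risk* of $\hat g$ and the *modulus* of the empirical process are
$$R_n(\sigma)=\sup_{g_0\in\mathscr G}\mathbb E\,d_n^2(\hat g,g_0),\qquad W_n(r)=\sup_{g_0\in\mathscr G}\mathbb E\sup_{g\in B(g_0,r)}\frac1n\sum_{i=1}^n\varepsilon_i(g-g_0)(X_i).$$

Upper bounds for least squares in terms of such moduli are classical; see van de Geer (1990). General converses have mainly been obtained for convex classes and normal errors. In that setting, Chatterjee (2014) characterized the loss, and Kur and Rakhlin (2021) bounded the risk over a uniformly bounded class from below by essentially the square of its Gaussian average. The latter result is the closest to our Theorem 3.1. Convexity allows one to shrink a competitor toward $g_0$, and so to pass from one noise level to another. For a general class this is not possible.

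Other necessity theorems make stronger demands on the estimator. Vapnik and Chervonenkis (1991) require consistency over the subclasses that remain when the functions of small risk are deleted. Bartlett, Long and Williamson (1996) require uniformity over all $P$. Minimax bounds, as in Yang and Barron (1999), apply to a fixed $P$ and $\sigma$, but they cannot yield (1.1). For atomless $P$, the indicators of finite sets violate (1.1) although they form a single point of $L^2(P)$.

In Section 2, we determine when one noise level forces (1.1). For $[0,1]$-valued classes the condition is $\sigma\beta>1/2$, so the example of van de Geer and Wegkamp is extremal. In Section 3, for such classes and normal or bounded errors, we bound $R_n(\sigma)$ from below in terms of the modulus and of the risk at any other noise level. Both bounds contain a square root, and Section 4 shows that it cannot be avoided.

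## 2. Consistency under an envelope condition

Let $\Delta(x)=\sup_{f,g\in\mathscr G}|f(x)-g(x)|$ be the oscillation of $\mathscr G$.

THEOREM 2.1. *Let $G\in L^2(P)$, and fix $\sigma>0$ such that $\Delta<2\sigma\beta$ $P$-a.e. The following are equivalent:*

(i) *at this $\sigma$, $d_n(\hat g,g_0)\to0$ in probability for every $g_0\in\mathscr G$;*

(ii) *the entropy condition* (1.1) *holds;*

(iii) *at every noise level, $d_n(\hat g,g_0)\to0$ a.s. for every $g_0\in\mathscr G$.*

If the errors are unbounded in both directions, every $\sigma>0$ is allowed. No uniformity in $g_0$ is required in (i).

We first collect some tools. With $h=g-g_0$, put
$$L_n(g;\sigma)=\frac1n\sum_{i=1}^n\{2\sigma\varepsilon_ih(X_i)-h^2(X_i)\},\qquad \Phi_n(g_0;\sigma)=\mathbb E\sup_{g\in\mathscr G}L_n(g;\sigma),$$
and $\Phi_n(\sigma)=\sup_{g_0}\Phi_n(g_0;\sigma)$. This is an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015). The estimator maximizes $L_n(\cdot;\sigma)$, and the maximum is nonnegative. The identity $L_n(g;2\sigma)=2L_n(g;\sigma)+d_n^2(g,g_0)$ and the Cauchy–Schwarz inequality give
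$$R_n(\sigma)\le\Phi_n(2\sigma),\qquad \Phi_n(\sigma)\le2\sigma R_n(\sigma)^{1/2}.\tag{2.1}$$

Throughout, $\tau_1,\tau_2,\dots$ are independent Rademacher variables, independent of everything else. We use three facts.

(F1) For i.i.d. $Z_i$, the quantity $n^{-1}\mathbb E\sup_f\sum_{i\le n}f(Z_i)$ is nonincreasing in $n$. This follows by averaging over the samples with one point deleted.

(F2) Let $\mathbb Ee=0$, $b>0$ and $a=\min\{\mathbb E(e-b)_+,\mathbb E(-e-b)_+\}$. If $\mathbb E\xi=0$, $|\xi|\le b$ and $\mathbb E|\xi|\le2a$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(e)$ for all convex $\varphi$. We then say that $e$ *dominates* $\xi$. Indeed, it suffices to check $\varphi(x)=(\pm x-u)_+$ for $0\le u<b$, and there $\mathbb E\varphi(\xi)\le a\le\mathbb E\varphi(e)$. A supremum of affine functions of the errors is convex, so its mean does not increase when the errors are replaced, one at a time, by dominated ones.

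(F3) Let $V$ be either $\sup_f\sum_if(Z_i)$ with $0\le f\le1$, or $\mathbb E(\sup_f\sum_i\varepsilon_if(X_i)\mid X_1,\dots,X_n)$ with $|f|\le1$. Deleting one summand lowers $V$ by an amount in $[0,1]$, and these amounts add up to at most $V$. For such self-bounding variables,
$$\operatorname{Var}V\le\mathbb EV,\qquad \log\mathbb Ee^{\lambda V}\le(e^\lambda-1)\mathbb EV\quad(\lambda\ge0);$$
see Boucheron, Lugosi and Massart [(2013), Corollary 3.7 and Theorem 6.12].

The next lemma is the key step. On a small ball, errors that only rarely and only slightly exceed $1/2$ already detect the whole Rademacher average.

LEMMA 2.1. *Let $1/2<b\le1$ and $0<p\le1/2$. Let $\zeta_i$ be i.i.d. and independent of the design, equal to $\pm b$ with probability $p$ each and to $0$ otherwise. Let $\mathscr H$ be a class containing $0$, with $|h|\le1$ and $\|h\|\le r$ for all $h\in\mathscr H$. Put*
$$\Psi=\mathbb E\sup_h\sum_{i=1}^m\{2\zeta_ih(X_i)-h^2(X_i)\},\quad U=\mathbb E\sup_h\sum_{i=1}^m\tau_ih(X_i),\quad V=\mathbb E\sup_h\sum_{i=1}^mh^2(X_i).$$
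*Then $U+V\le C(\Psi+mr^2+1)$, where $C$ depends only on $b$ and $p$.*

PROOF. Let $Q$ be the law of $Z_i=(X_i,\zeta_i)$, and set $\ell_h(Z_i)=2\zeta_ih(X_i)-h^2(X_i)$. Put $\eta=p/4$, $\gamma=(2b-1)\eta$ and
$$J_k=\sup_h\#\{i\le k:\ell_h(Z_i)\ge\gamma\}.$$

*Reduction to a count.* If $|h(X_i)|>\eta$ and $\zeta_i=b\operatorname{sign}h(X_i)$, then $\ell_h(Z_i)\ge\gamma$. Selecting $h$ from the design alone, we obtain
$$\mathbb E\sup_h\#\{i\le m:|h(X_i)|>\eta\}\le\mathbb EJ_m/p.$$
Now $h^2\le h^2\wedge\eta^2+\mathbf 1\{|h|>\eta\}$, and $t\mapsto t^2\wedge\eta^2$ is $2\eta$-Lipschitz. Symmetrization and contraction give
$$V\le mr^2+4\eta U+\mathbb EJ_m/p.$$
By Jensen's inequality, $\Psi+V\ge2\,\mathbb E|\zeta_1|\,U\ge2pU$. Since $4\eta=p$, it remains to prove that
$$\mathbb EJ_m\le C(\Psi+mr^2+1).\tag{2.2}$$

Let $L=144^6$. We may assume $m\ge L$. Put $k=\lfloor m/L\rfloor$, and let $s$ be the largest integer with $\mathbb P\{J_k\ge s\}\ge1/2$. By (F3) and Chebyshev's inequality, $\mathbb EJ_k-s\le(2\mathbb EJ_k)^{1/2}$, so $\mathbb EJ_k\le2s+2$. By (F1), $\mathbb EJ_m\le4L(s+1)$. We have to bound $s$, and may assume $s\ge1$.

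*Planting device.* This step adapts the proof by Mossel, Niles-Weed, Sun and Zadik (2022) of the spread lemma of Alweiss, Lovett, Wu and Zhang (2021).

Draw a sample of size $k$ conditioned on $J_k\ge s$. Select $s$ of its points at which one function $\ell_h$ is at least $\gamma$, and put them in random order. Let $\mu$ be the law of this $s$-tuple. For $\mu$-almost every $w$, select $h_w\in\mathscr H$ with $\ell_{h_w}\ge\gamma$ at all points of $w$.

The first $t$ coordinates of the tuple are a uniform choice among $\binom st$ of the $\binom kt$ subsets of size $t$ of the sample. The conditioning event has probability at least $1/2$. Hence these coordinates have a symmetric $Q^t$-density
$$u_t\le2\binom kt\Big/\binom st,\qquad 1\le t\le s.\tag{2.3}$$

For the rest of the proof, we give $Z=(Z_1,\dots,Z_m)$ a new law. Choose $S\subset\{1,\dots,m\}$ uniformly among the sets of size $s$. Let $Z_S$ have law $\mu$, and draw the other coordinates independently from $Q$. The $Q^m$-density of $Z$ is
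$$D=\binom ms^{-1}\sum_{|T|=s}u_s(Z_T).$$
Let $S'$ be a conditionally independent copy of $S$ given $Z$. Then $(S',Z)$ and $(S,Z)$ have the same law.

Let $D_S$ be the part of $D$ that comes from sets with $|T\cap S|\ge s/6$. At most $\binom st\binom{m-t}{s-t}$ sets $T$ meet $S$ in $t$ points, and for each of them $\mathbb E(u_s(Z_T)\mid S,Z_S)=u_t(Z_{T\cap S})$. Using (2.3) and $\binom{m-t}{s-t}/\binom ms=\binom st/\binom mt$, we find
$$\mathbb ED_S\le2\sum_{t\ge s/6}\binom st\frac{\binom kt}{\binom mt}\le2(2L^{-1/6})^s\le\frac1{36}.$$
Since $D$ is the density of $Z$, we have $\mathbb P\{D\le1/6\}\le1/6$. Therefore
$$\mathbb P\{|S\cap S'|\ge s/6\}=\mathbb E(D_S/D)\le\tfrac16+6\,\mathbb ED_S\le\tfrac13,$$
and so $\mathbb E|S'\setminus S|\ge s/2$.

*Removing the planted points.* Take $h=h_{Z_{S'}}$ and write
$$\sum_{i\notin S}\ell_h(Z_i)=\sum_{i\in S'\setminus S}\ell_h(Z_i)+\sum_{i\notin S'}\ell_h(Z_i)-\sum_{i\in S\setminus S'}\ell_h(Z_i).\tag{2.4}$$
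The first sum on the right has mean at least $\gamma s/2$. Given $(S',Z_{S'})$, the points outside $S'$ are i.i.d. with law $Q$. Thus the second sum has mean at least $-mr^2$, and $\mathbb E\sum_{i\notin S'}h^2(X_i)\le mr^2$. Because $\ell_h\le2|h|\le\gamma/4+4h^2/\gamma$, the third sum has mean at most $\gamma s/4+4mr^2/\gamma$.

The points outside $S$ form an i.i.d. sample of size $m-s$ from $Q$. Appending $s$ fresh points shows that the left side of (2.4) has mean at most $\Psi+sr^2$. Consequently
$$\gamma s/4\le\Psi+(2+4/\gamma)mr^2,$$
which proves (2.2). □

PROOF OF THEOREM 2.1. The implication (ii) ⇒ (iii) is the sufficiency part of the theorem quoted in Section 1, due to van de Geer (1987), and (iii) ⇒ (i) is trivial. Assume (i). With $v_n^2=n^{-1}\sum_i\varepsilon_i^2$,
$$0\le\sup_gL_n(g;\sigma)\le\min\{2\sigma v_nd_n(\hat g,g_0),\ \sigma^2v_n^2\}.$$
The $v_n^2$ are uniformly integrable, so
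$$\Phi_n(g_0;\sigma)\to0\quad\text{for every }g_0\in\mathscr G.\tag{2.5}$$

*First part: $\mathscr G$ is totally bounded in $L^2(P)$.* We use a weak limit argument in the spirit of Talagrand (1987). Suppose that $g_1,g_2,\dots\in\mathscr G$ have mutual distances bounded away from zero. By the compactness theorem for Young measures [Valadier (1990)], there is a probability kernel $\nu_x$ such that, after passing to a subsequence,
$$\mathbb E\psi(X,g_k(X))\to\mathbb E\int\psi(X,t)\,\nu_X(dt).\tag{2.6}$$
This holds whenever $\psi$ is measurable, continuous in $t$, and $\sup_{|t|\le G(x)}|\psi(x,t)|$ is integrable. The support $T(x)$ of $\nu_x$ lies in $[\inf_kg_k(x),\sup_kg_k(x)]$ for almost every $x$. It has more than one point with positive probability, since otherwise (2.6) would give convergence of $g_k$ in $L^2(P)$.

We claim that, for $P^n$-almost every $(x_1,\dots,x_n)$, the product $\prod_iT(x_i)$ is contained in the closure of $\{(g_k(x_1),\dots,g_k(x_n)):k\ge1\}$. Let $\varphi_1,\dots,\varphi_n$ be nonnegative tent functions with rational centers and widths. By (2.6), $\prod_i\varphi_i(g_k(x_i))$ converges weakly in $L^2(P^n)$ to $\prod_i\int\varphi_i\,d\nu_{x_i}$. The limit vanishes almost everywhere on the set where all terms of the sequence vanish. There are only countably many choices of tents, and the claim follows.

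By the claim, $\Phi_n(g_k;\sigma)\ge\mathbb E\psi(X,g_k(X))$ for all $n$ and $k$, where
$$\psi(x,t)=\mathbb E\{\sigma^2\varepsilon^2-\operatorname{dist}^2(t+\sigma\varepsilon,T(x))\}.$$
If $t\in T(x)$, the expression in braces is nonnegative. If $T(x)$ contains another point $t'$, then $|t'-t|/2<\sigma\beta$, so $t+\sigma\varepsilon$ is closer to $t'$ than to $t$ with positive probability. In that case $\psi(x,t)>0$. The limit in (2.6) is therefore positive, which contradicts (2.5) at $g_0=g_k$ for large $k$.

*Second part: the uniform law of large numbers.* Fix $0<M<2\sigma\beta$ and let $\Omega=\{\Delta\le M\}$. By (F2), $\sigma\varepsilon/M$ dominates the variable $\zeta_1$ of Lemma 2.1 for suitable $b$ and $p$. For $f\in\mathscr G$, apply the lemma to
$$\mathscr H=\{(g-f)\mathbf 1_\Omega/M:g\in B(f,r)\}.$$
If $g\in B(f,r)$ is selected using only the observations in $\Omega$, the other observations contribute at least $-r^2$ to the mean of $L_m(g;\sigma)$, computed at $g_0=f$. Hence $M^2\Psi\le m(\Phi_m(f;\sigma)+r^2)$. By (2.5),
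$$\limsup_{m\to\infty}\mathbb E\sup_{g\in B(f,r)}\frac1m\sum_{i=1}^m\tau_i\,((g-f)\mathbf 1_\Omega)(X_i)\le Cr^2,$$
with $C$ independent of $f$ and $r$. The supremum has bounded differences of size $2M/m$, so its variance tends to zero. Since finitely many such balls cover $\mathscr G$,
$$\limsup_{m\to\infty}\mathbb E\sup_{g\in\mathscr G}\frac1m\sum_{i=1}^m\tau_ig(X_i)\le Cr^2+\int_{\Omega^c}G\,dP.$$
Let $r\downarrow0$ and then $M\uparrow2\sigma\beta$. By symmetrization, $\mathscr G$ is a Glivenko–Cantelli class. For $G\in L^2(P)$ this implies (1.1); see Giné and Zinn (1984) and display (1.4) of van de Geer and Wegkamp (1996). □

In the following examples, $P$ is Lebesgue measure on $[0,1]$ whenever the design is random.

EXAMPLE 2.1. The bound $2\sigma\beta$ is optimal for every error law with $\beta<\infty$. Changing signs if necessary, suppose that $\operatorname{ess\,sup}\varepsilon=\beta$. Take $\mathscr G=\{d\,\mathbf 1_F:F\text{ finite}\}$ with $d\ge2\sigma\beta$. For every $g_0$, almost surely $g_0(X_i)=0$ and $Y_i\le d/2$. Thus $\hat g=0$ is a least squares estimator with zero loss, while (1.1) fails.

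EXAMPLE 2.2. The other hypotheses cannot be dropped, even for normal errors. Let $\rho_k(x)$ be the $k$th binary digit of $x$. Almost surely, the vectors $(\rho_k(X_i))_{i\le n}$ take every value in $\{0,1\}^n$ infinitely often. Note also that $d_n(\hat g,g_0)\le2\sigma v_n\to2\sigma$.

(a) *One regression function is not enough.* The class $\{0\}\cup\{(1+\rho_k)/2:k\ge1\}$ violates (1.1). For $g_0=0$ and $\sigma<1/4$, eventually $\hat g=g_0$.

(b) *An envelope in weak $L^2$ is not enough.* Let $I_k=(2^{-k},2^{1-k}]$ and let $\mathscr G$ consist of the functions $g_k=\rho_k+2^{k/2}\mathbf 1_{I_k}$, $k\ge2$. Then $P\{G>t\}=O(t^{-2})$, and
$$\inf_{j\ne k}d_n^2(g_j,g_k)\ge2^{k-2}n^{-1}\#\{i\le n:X_i\in I_k\}\to1/4.$$
So $\hat g$ is consistent at every $g_0$ when $\sigma<1/4$. For large $j$, the interval $I_j$ contains no design point, so $\mathscr G$ realizes all of $\{0,1\}^n$. Even the local entropy condition in Theorem 3.1 of van de Geer and Wegkamp (1996) fails.

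(c) *A fixed design is not enough.* Split the design $x_i=i$ into consecutive blocks of lengths $1,2,\dots$. On block $j$, take a binary code with at least $e^{j/8}$ words at mutual Hamming distance at least $j/4$. Let $\mathscr G$ be the product of these codes. The estimator errs on a complete block $j$ with probability at most $2^j\exp(-j/(32\sigma^2))$, and the incomplete block has $O(\sqrt n)$ points. Thus $\hat g$ is consistent at every $g_0$ when $\sigma\le1/5$. However, $\mathscr G$ realizes $e^{n/8-o(n)}$ or more binary vectors, and a $d_n$-ball of sufficiently small fixed radius contains at most $e^{n/16}$ of them.

## 3. Main result

For bounded classes, Theorem 2.1 has a finite sample version whose constants depend neither on $\mathscr G$ nor on $P$.

THEOREM 3.1. *Let $\mathscr G$ be a class of $[0,1]$-valued functions. Let $\varepsilon$ be standard normal or bounded, and suppose that $\sigma\beta>1/2$. Then, for all $n\ge m\ge1$ and $r>0$,*
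$$W_n(r)\le C\Big(R_m(\sigma)^{1/2}+\frac1m+r^2\sqrt{\frac mn}\Big).\tag{3.1}$$
*Moreover, for every $\sigma'>0$,*
$$R_n(\sigma')\le C'\Big(R_m(\sigma)^{1/2}+\frac1m\Big)\quad\text{whenever }n\ge C'm.\tag{3.2}$$
*The constant $C$ depends only on $\sigma$ and the law of $\varepsilon$, and $C'$ depends in addition on $\sigma'$. Both inequalities also hold with $\Phi_m(\sigma)$ in place of $R_m(\sigma)^{1/2}$.*

PROOF. Put $\delta^2=\Phi_m(\sigma)+1/m$, so that $m\delta^2\ge1$. By (2.1), it suffices to prove the versions with $\Phi_m(\sigma)$.

The plan is as follows. Lemma 2.1 controls the empirical process on balls of radius about $\delta$. To count these balls, we run least squares in an auxiliary model and apply Fano's inequality. An exponential bound then combines the balls. Constants may change from line to line.

*First part: one ball.* Fix $b\in(1/2,1]$ with $b<\sigma\beta$, and let $a>0$ be as in (F2) for $e=\sigma\varepsilon$. For $p=\min(a,1/2)$, the error $\sigma\varepsilon$ dominates $\zeta_1$. Let $f\in\mathscr G$, $r\ge\delta$ and $\mathscr H=B(f,r)-f$. Then $\Psi\le m\delta^2$, and Lemma 2.1 gives $U+V\le Cmr^2$. Also
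$$2\sigma\,\mathbb E\sup_{\mathscr H}\sum_{i\le m}\varepsilon_ih(X_i)\le m\delta^2+V.$$
By (F1), for all $n\ge m$,
$$\mathbb E\sup_{\mathscr H}\sum_{i\le n}\tau_ih(X_i)+\mathbb E\sup_{\mathscr H}\sum_{i\le n}\varepsilon_ih(X_i)+\mathbb E\sup_{\mathscr H}\sum_{i\le n}h^2(X_i)\le Cnr^2.\tag{3.3}$$

*Second part: the number of balls.* We show that, for a constant $A\ge1$, every finite $\mathscr F\subset\mathscr G$ with mutual distances in $(r,4r]$ satisfies
$$\log|\mathscr F|\le Cmr^2\quad\text{if }r\ge A\delta.\tag{3.4}$$
Fano's inequality is of no use in the original model, because with discrete errors one observation may identify $g_0$.

*An auxiliary model.* Take $b_0\in(1/2,b)$ and put $\lambda=b/b_0\in(1,2)$. Choose a symmetric Lipschitz density $f_0$ on $\mathbb R$, supported in $[-b_0,b_0]$, such that
$$c_0=\int_{1/2}^\infty f_0(y)\,dy>0,\qquad\lambda\int|y|f_0(y)\,dy\le2a.$$
For $t\in[0,1]$, the density $q_t(y)=(1+3ty/16)/8$ on $[-4,4]$ has mean $t$ and is at least $1/32$. For an integer $K\ge2$ to be chosen, put
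$$p_t(y)=(1-1/K)f_0(y-t)+q_t(y)/K.$$
This density is Lipschitz in $t$ and at least $1/(32K)$ on $[-4,4]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\operatorname{KL}(p_t,p_{t'})\le CK(t-t')^2.\tag{3.5}$$

For $g_0\in\mathscr F$, draw $N=Km$ independent pairs in which $X_i$ has law $P$ and $Y_i$ has conditional density $p_{g_0(X_i)}$. The errors can be written as $\xi_i=(1-I_i)\xi_i^0+I_i\xi_i^1$. Here $I_i$ is Bernoulli with mean $1/K$, and $\xi_i^0$ has density $f_0$. Given the design and the $I_i$, the variables $\xi_i^1$ are independent, centered and bounded by $5$.

Let $\tilde g$ be the least squares estimator over $\mathscr F$, with ties broken by a fixed ordering. It fits at least as well as $g_0$, so
$$(\lambda-1)Nd_N^2(\tilde g,g_0)\le\max_{h\in\mathscr F-g_0}\sum_i\{2\lambda\xi_ih(X_i)-h^2(X_i)\}.$$
The right side is at most
$$\max_h\sum_i\{2\lambda(1-I_i)\xi_i^0h(X_i)-h^2(X_i)\}+2\lambda\max_h\sum_iI_i\xi_i^1h(X_i).$$
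By (F2), $\sigma\varepsilon$ dominates $\lambda(1-I_i)\xi_i^0$, so the first term has mean at most $N\Phi_N(\sigma)\le N\delta^2$. In the second term, $\xi_i^1$ is conditionally dominated by $5\tau_i$. Expected suprema of Rademacher sums are nondecreasing in the number of terms. Thus (3.3), applied to $B(g_0,4r)$, bounds the mean of this term by $Cr^2(m+\mathbb E\sum_iI_i)=2Cmr^2$. We conclude that
$$\mathbb E\,d_N^2(\tilde g,g_0)\le C(\delta^2+r^2/K),\tag{3.6}$$
with $C$ independent of $K$.

*Leave-one-out device.* We now convert (3.6) into a bound in $L^2(P)$; compare Haussler, Littlestone and Warmuth (1994). With the other data fixed, $\tilde g(X_N)$ is nondecreasing in $Y_N$. Indeed, if $g$ and $g'$ are minimizers for $Y_N=y$ and $Y_N=y'$, adding the two optimality inequalities gives $(y'-y)(g'-g)(X_N)\ge0$.

Let $\bar g(x)$ be the value at $x$ of the estimator computed from the first $N-1$ observations and the artificial observation $(x,1/2)$. By monotonicity,
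$$|\tilde g-g_0|(X_N)\ge|\bar g-g_0|(X_N)$$
holds on $\{Y_N>1/2\}$ if $\bar g(X_N)\ge g_0(X_N)$, and on $\{Y_N<1/2\}$ otherwise. Since $0\le g_0\le1$, each of these events has probability at least $c_0/2$, given $X_N$ and the other observations. By exchangeability and (3.6),
$$\mathbb E\|\bar g-g_0\|^2\le(2/c_0)\,\mathbb E\,d_N^2(\tilde g,g_0)\le C(\delta^2+r^2/K).$$

Fix $K$ and $A$ so large that the right side is at most $r^2/8$ for $r\ge A\delta$. The element of $\mathscr F$ nearest to $\bar g$ then equals $g_0$ with probability at least $1/2$. Fano's inequality and (3.5) yield
$$\tfrac12\log|\mathscr F|\le\log2+CKNr^2,$$
which proves (3.4).

Put $r_0=A\delta$, and let $\mathscr N$ be a maximal subset of $\mathscr G$ with mutual distances exceeding $r_0$. The balls $B(f,r_0)$, $f\in\mathscr N$, cover $\mathscr G$. By (3.4), a ball of radius $2r_0$ contains at most $\exp(Cmr_0^2)$ points of $\mathscr N$. Likewise, for $r\ge r_0$, a ball of radius $2r$ is covered by at most $\exp(Cmr^2)$ balls of radius $r$ centered in $\mathscr G$. Iterating over dyadic radii gives
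$$\log|\mathscr N\cap B(g_0,r)|\le Cmr^2,\qquad g_0\in\mathscr G,\ r\ge r_0.\tag{3.7}$$

*Third part: combining the balls.* Let $n\ge m$. For $f\in\mathscr N$, put
$$Z_f=\sup_{g\in B(f,r_0)}\sum_{i\le n}\varepsilon_i(g-f)(X_i),\qquad V_f=\sup_{g\in B(f,r_0)}\sum_{i\le n}(g-f)^2(X_i),$$
and let $U_f$ be the conditional mean of $Z_f$ given the design. All three are nonnegative.

Given the design, $Z_f$ is a convex, $V_f^{1/2}$-Lipschitz function of the errors. For normal or bounded errors, it therefore exceeds $U_f+t$ with conditional probability at most $\exp(-t^2/(CV_f))$ [Boucheron, Lugosi and Massart (2013), Theorems 5.6 and 6.10]. So the conditional mean of $e^{Z_f}$ is at most $2\exp(U_f+CV_f)$. The Cauchy–Schwarz inequality, (F3) and (3.3) now give
$$\log\mathbb E\exp(Z_f+V_f)\le Cnr_0^2.\tag{3.8}$$

To prove (3.1), put $r_1=r+r_0$ and $\mathscr N_1=\mathscr N\cap B(g_0,r_1)$. The balls $B(f,r_0)$ with $f\in\mathscr N_1$ cover $B(g_0,r)$. By (3.7) and (3.8),
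$$\mathbb E\max_{\mathscr N_1}Z_f\le C(mr_1^2+nr_0^2).$$
Since $\varepsilon$ is sub-Gaussian and $|f-g_0|\le1$, for $f\in\mathscr N_1$ and $0<t\le1$ we have
$$\log\mathbb E\exp\Big(t\sum_i\varepsilon_i(f-g_0)(X_i)\Big)\le Cnt^2r_1^2.$$
Taking $t=\sqrt{m/n}$ and using (3.7), we get
$$\mathbb E\max_{\mathscr N_1}\sum_i\varepsilon_i(f-g_0)(X_i)\le Cr_1^2\sqrt{mn}.$$
Adding the two bounds and dividing by $n$ proves (3.1).

To prove (3.2), we let the constants depend on $\sigma'$. For $g\in B(f,r_0)$, the inequality $(g-g_0)^2\ge\frac12(f-g_0)^2-(g-f)^2$ gives
$$nL_n(g;2\sigma')\le\Lambda_f+4\sigma'Z_f+V_f,$$
where
$$\Lambda_f=\sum_i\{4\sigma'\varepsilon_i(f-g_0)(X_i)-\tfrac12(f-g_0)^2(X_i)\}.$$
For a sufficiently small constant $t>0$, integrating first over the errors shows that
$$\mathbb Ee^{2t\Lambda_f}\le\big(\mathbb E\exp\{-t(f-g_0)^2(X)/2\}\big)^n\le\exp(-tn\|f-g_0\|^2/4).$$
We may also assume $2t\max(4\sigma',1)\le1$. By the Cauchy–Schwarz inequality and (3.8),
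$$\mathbb E\exp\Big(tn\sup_gL_n(g;2\sigma')\Big)\le e^{Cnr_0^2}\sum_{f\in\mathscr N}\exp(-tn\|f-g_0\|^2/8).$$
By (3.7), the last sum is at most
$$\sum_{j\ge0}\exp\{C(j+1)mr_0^2-jtnr_0^2/8\}.$$
If $n\ge C'm$ with $C'$ large, this is at most $2\exp(Cmr_0^2)$. Jensen's inequality yields $\Phi_n(2\sigma')\le Cr_0^2$, and (3.2) follows from (2.1). □

REMARK 3.1. With $r=1$, (3.1) bounds the risk from below in terms of the squared average of the whole class. It is thus a nonconvex counterpart of Corollary 3.1 of Kur and Rakhlin (2021). Their bound holds at every $g_0$ and for every fixed design. By Example 2.2(a) and (c), neither feature survives without convexity.

REMARK 3.2. Inequality (3.2) is false in general for $n=m$. Take normal errors and $\mathscr G=\{\rho_k:k\le(3/2)^m\}$. A union bound gives $R_m(1/4)\le\{3(1+e^{-2})/4\}^m\to0$. With probability tending to one, however, some $\rho_k$ equals $\mathbf 1\{\varepsilon_i>0\}$ at $X_i$ for all $i\le m/2$. Hence $W_m(1)$ stays away from zero. Since $\Phi_m(\sigma')\ge2\sigma'W_m(1)-1$, (2.1) shows that $R_m(\sigma')$ stays away from zero for a large fixed $\sigma'$.

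COROLLARY 3.1. *Under the conditions of Theorem 3.1, let $0<\alpha\le1$.*

(i) *If $R_n(\sigma)=O(n^{-2\alpha})$, then $R_n(\sigma')=O(n^{-\alpha})$ for all $\sigma'>0$.*

(ii) *If $\mathscr G$ consists of indicators, $\varepsilon$ is bounded and $R_n(\sigma)=O(n^{-\alpha})$, then $R_n(\sigma')=O(n^{-\alpha})$ for all $\sigma'>0$.*

PROOF. Take $m=\lfloor n/C'\rfloor$ in (3.2). In case (ii), $|\hat g-g_0|=(\hat g-g_0)^2$, so $\Phi_m(\sigma)\le2\sigma\|\varepsilon\|_\infty R_m(\sigma)$, and we use the version of (3.2) with $\Phi_m(\sigma)$. □

## 4. A class with a critical noise level

Corollary 3.1(ii) suggests that the rate might never depend on $\sigma$ once $\sigma\beta>1/2$. In fact, an arbitrarily small change of $\sigma$ can produce the entire loss allowed by Corollary 3.1(i).

THEOREM 4.1. *Let $\varepsilon$ be standard normal or bounded, let $\sigma_0\beta>1/2$ and let $0<\alpha<1$. Let $P$ be Lebesgue measure on $[0,1]$. There is a class of $[0,1]$-valued functions such that, for any choice of $\hat g$ and as $n\to\infty$,*
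$$R_n(\sigma)\asymp n^{-2\alpha}\quad\text{for each }\sigma\in(0,\sigma_0),\qquad R_n(\sigma)\asymp n^{-\alpha}\quad\text{for each }\sigma>\sigma_0.$$

PROOF. We offer the estimator two ways of fitting the noise. It may move about $n$ fitted values by about $n^{-\alpha}$, or about $n^{1-\alpha}$ fitted values by $1$. The two gains in the sum of squares are of the same order, but the losses are not.

*Construction.* Let $q$ be the nonincreasing quantile function of $\varepsilon$. For $u>0$ and $c\ge0$, put
$$w(u,c)=\int_0^{u\wedge1}(q(v)-c)_+\,dv=\inf_{t\ge0}\{ut+\mathbb E(\varepsilon-c-t)_+\},\qquad\Gamma(c)=\sup_{u>0}u^{-\alpha}w(u,c).$$
Fix $s>1/(1-\alpha)$. By Hölder's inequality, $w(u,c)\le C\min(u^{1-1/s},1)$, so the supremum is attained. Hence $\Gamma$ is nonincreasing, and strictly decreasing where it is positive. It is positive at $c_0=1/(2\sigma_0)<\beta$. Set $\theta=\Gamma(c_0)/\Gamma(0)\in(0,1)$, and let $\mathscr G$ be the union over $k\ge1$ of the classes
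$$\mathscr A_k=\{\theta k^{-\alpha}\mathbf 1_F:|F|\le k\},\qquad\mathscr B_k=\{\mathbf 1_F:F\subset[0,k^{-\alpha}],\ |F|\le k^{1-\alpha}\},$$
where $|F|$ denotes cardinality. The restriction of $\mathscr G$ to the design is compact, so $\hat g$ exists. Whatever $g_0$ is, almost surely the $X_i$ are distinct and $g_0(X_i)=0$.

*The two gains.* Fix $\sigma$ and put $c=1/(2\sigma)$. Let $a_k$ and $b_k$ be the maxima of $n^\alpha L_n(g;\sigma)/(2\sigma)$ over $\mathscr A_k$ and $\mathscr B_k$. With $E_k=\{i\le n:X_i\le k^{-\alpha}\}$,
$$a_k=n^{\alpha-1}\theta k^{-\alpha}\max_{|I|\le k}\sum_{i\in I}(\varepsilon_i-c\theta k^{-\alpha}),\qquad b_k=n^{\alpha-1}\max_{I\subset E_k,\ |I|\le k^{1-\alpha}}\sum_{i\in I}(\varepsilon_i-c).$$

Call an event *likely* if its probability is $1-O(n^{-2})$. Fix $\eta,\kappa\in(0,1)$. If $\varphi(\varepsilon)$ has all moments, it is likely that
$$\Big|\frac1{nk^{-\alpha}}\sum_{i\in E_k}\varphi(\varepsilon_i)-\mathbb E\varphi(\varepsilon)\Big|\le\kappa\quad\text{for all }k\le\lceil n/\eta\rceil.\tag{4.1}$$
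Indeed, by Rosenthal's inequality each deviation has $2j$th moment $O(n^{-j(1-\alpha)})$ for every $j$, and a union bound applies. Note that $E_1$ is the whole sample.

For $k\le\eta n$, Hölder's inequality and (4.1) with $\varphi(x)=|x|^s$ give $a_k,b_k\le C\eta^{1-\alpha-1/s}$. For $k\ge n/\eta$, we have $E_k\subset E_{\lceil n/\eta\rceil}$, and (4.1) with $\varphi(x)=|x|$ gives $a_k,b_k\le C\eta^\alpha$. In both bounds, $C$ is independent of $\eta$.

For the remaining $k$, write $u=k/n\in(\eta,1/\eta)$. We use the identity
$$\max_{|I|\le j}\sum_{i\in I}z_i=\inf_{t\ge0}\Big\{jt+\sum_i(z_i-t)_+\Big\},\qquad j=1,2,\dots.$$
By monotonicity in $t$ and a finite grid, it is likely that (4.1) holds simultaneously for all $\varphi(x)=(x-t)_+$, $t\ge0$. Moreover, uniformly in this range of $k$, we have $c\theta k^{-\alpha}\to0$ and $\lfloor k^{1-\alpha}\rfloor/(nk^{-\alpha})=u+o(1)$. It is therefore likely that $a_k$ and $b_k$ are uniformly within any prescribed distance of $\theta u^{-\alpha}w(u,0)$ and $u^{-\alpha}w(u,c)$, respectively.

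Recall that $\theta\Gamma(0)=\Gamma(c_0)$. We have shown that for every $\kappa>0$ there is an $\eta>0$ for which the following is likely:
$$\big|\sup_ka_k-\Gamma(c_0)\big|\le\kappa,\qquad\big|\sup_kb_k-\Gamma(c)\big|\le\kappa,\qquad a_k,b_k\le\kappa\ \text{ for }k\notin(\eta n,n/\eta).\tag{4.2}$$
Since $d_n\le1$, the exceptional event contributes only $O(n^{-2})$ to the risk.

*Below the critical level.* If $\sigma<\sigma_0$, then $\Gamma(c)<\Gamma(c_0)$. For small $\kappa$, (4.2) forces $\hat g\in\mathscr A_k$ for some $k>\eta n$. Thus $R_n(\sigma)=O(n^{-2\alpha})$. By (4.2), $n^\alpha\Phi_n(\sigma)$ stays away from zero, and (2.1) gives the matching lower bound.

*Above the critical level.* If $\sigma>\sigma_0$, then $\Gamma(c)>\Gamma(c_0)$. For small $\kappa$, (4.2) forces $\hat g\in\mathscr B_k$ for some $k\in(\eta n,n/\eta)$. Let $I=\{i:\hat g(X_i)=1\}$, so that $nd_n^2(\hat g,g_0)=|I|\le(n/\eta)^{1-\alpha}$. By (4.2) and (4.1) with $\varphi(x)=x^2$, it is likely that
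$$\tfrac12\Gamma(c)\,n^{1-\alpha}\le\sum_{i\in I}\varepsilon_i\le\Big(|I|\sum_{i\in E_k}\varepsilon_i^2\Big)^{1/2}\le\big(2\eta^{-\alpha}n^{1-\alpha}|I|\big)^{1/2}.$$
Hence $|I|\asymp n^{1-\alpha}$ on a likely event, and $R_n(\sigma)\asymp n^{-\alpha}$. □

REMARK 4.1. Given $\sigma'>\sigma$ with $\sigma\beta>1/2$, choose $\sigma_0$ between them. Theorem 4.1 shows that the exponent $1/2$ of $R_m(\sigma)$ in (3.2) cannot be increased. The same is true of (3.1), as one sees by taking $m=n$ and letting $r\downarrow0$: for this class, $W_n(r)\ge\Phi_n(\sigma)/(2\sigma)$ for all $r>0$, and the right side is at least of order $n^{-\alpha}$.
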